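# Stochastic differential games with state constraints whose value depends on the filtration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-sum stochastic differential games with a reflected state and a boundary cost that depends on the controls. Xiao and Tian associate with such a game, played on Wiener space, an Isaacs equation with a Neumann condition. We show that this description does not extend to Brownian motions with the martingale representation property. We take one game on $[-1,1]$, with affine coefficients and a volatility that may vanish, and play it in the filtration of Warren's sticky flow with parameter $\theta\in[0,1]$. The game has a deterministic value for every $\theta$. For $\theta=0$, which is Wiener space, the value solves the Neumann problem. For $\theta>0$ it does not, and it satisfies $\partial_tW+\theta(\partial_nW+1)=0$ at the boundary. At each initial point these values fill an interval, which contains the lower value for every filtration. For general games in the sticky filtrations we give an inward drift condition, with an optimal constant, under which the boundary controls can be optimized separately. The proofs rest on a sharp bound: in the filtration with parameter $\theta$, a nonnegative Itô process with bounded drift and volatility at most one has drift at most $\theta$ almost everywhere on its zero set.

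*Keywords:* Stochastic differential game, Reflected diffusion, Neumann boundary problem, Sticky Brownian motion, Non-Brownian filtration

## 1. Introduction

We consider two-player zero-sum stochastic differential games in which normal reflection keeps the state in a bounded domain, and part of the cost is paid against the reflecting process at a rate chosen by the players. We ask whether the coefficients of such a game determine its value, as a description by an Isaacs equation would require. They do not. We construct a game whose value depends on the filtration, and we find the exact range of this dependence.

Fleming and Souganidis [1989] identified the values of stochastic differential games with viscosity solutions of Isaacs equations. Buckdahn and Li [2008] did the same for costs given by backward stochastic differential equations (BSDEs). For uniformly nondegenerate games stopped on leaving a domain, Krylov [2014] proved that the value depends neither on the probability space nor on the filtration.

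For reflected states, Li and Tang [2015] treated one player and a boundary cost that does not involve the control. Xiao and Tian [2017] allow two players, a degenerate diffusion, and a boundary generator $f$ that depends on both controls. Working on Wiener space, they state that the lower value is the unique viscosity solution of an Isaacs equation with the boundary condition
$$
\partial_nW+\sup_{u}\inf_{v}f(t,x,W,u,v)=0, \tag{1}
$$
where $\partial_n$ is the inward normal derivative. In (1) the controls are optimized separately from those in the Hamiltonian. Recently Buckdahn, Li and Li [2026] treated random coefficients, again in a Brownian filtration. Their boundary conditions couple the two optimizations, and they prove uniqueness in a one-dimensional linear nondegenerate setting. The existence theory of BSDEs needs only the martingale representation property, so it is natural to ask whether this property can replace Wiener space.

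Our example is the following game on $[-1,1]$, where $c$ is a real constant:
$$
\begin{cases}
dX_s=-cX_s\,ds+u_s\,dB_s-X_s\,d\eta_s,\qquad X_t=x,\\[2pt]
J(t,x;u,v)=\mathbf E\Big[\displaystyle\int_t^T(1-v_s)\,ds+\int_t^Tv_s\,d\eta_s\,\Big|\,\mathcal F_t\Big].
\end{cases}\tag{2}
$$
Here $\eta$ is the reflecting process. The maximizer chooses $u_s\in[-1,1]$ and the minimizer chooses $v_s\in[0,1]$. Controls are progressively measurable processes, and nonanticipativity is defined as by Xiao and Tian (see Section 2). The coefficients satisfy all their assumptions, and Isaacs' condition holds both in the interior and at the boundary. The associated problem is
$$
\partial_tW+\tfrac12(\partial_{xx}W)^+-cx\,\partial_xW=0,\qquad \partial_nW=0\ \text{ at }x=\pm1,\qquad W(T,\cdot)=0, \tag{3}
$$
and it has the classical solution $0$.

For $\theta\ge0$, let $\mathbb B^\theta$ be the stochastic basis generated by $B$ and the coalescing flow of solutions to
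$$
dS=\mathbf 1_{\{S>0\}}\,dB+\theta\mathbf 1_{\{S=0\}}\,ds,
$$
which was studied by Warren [2002]. Each $\mathbb B^\theta$ has the representation property, and $\mathbb B^0$ is Wiener space. Our main result, Theorem 12, concerns $c=0$ and $\theta\in[0,1]$. The game then has a value $W_\theta$ on $\mathbb B^\theta$, and
$$
\partial_tW_\theta+\tfrac12\partial_{xx}W_\theta=0,\qquad \partial_tW_\theta+\theta(\partial_nW_\theta+1)=0\ \text{ at }x=\pm1,\qquad W_\theta(T,\cdot)=0 .
$$
We have $W_0=0$, whereas $W_\theta(t,\pm1)\ge\theta(T-t)/(1+2\theta)$. Thus a parameter that occurs nowhere in the coefficients enters the boundary condition. On an arbitrary basis the lower value lies between $W_0$ and $W_1$, so the example attains the largest gap possible for this game.

We also determine how much inward drift restores the separate optimization in (1). For a general game on $\mathbb B^\theta$, it suffices that the inward drift at degenerate boundary points be at least $\theta$ times the largest normal volatility (Theorem 9). The factor $\theta$ is optimal, since the value of (2) on $\mathbb B^\theta$ vanishes identically if and only if $c\ge\theta$ (Proposition 10). No fixed $c$ therefore works for all bases. The case $c<0=\theta$ shows that the characterization stated by Xiao and Tian needs an extra hypothesis even on Wiener space.

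The main difficulty is the upper bound for the value. Warren [1999], using the correlated copies of Tsirelson [1997], proved that a Brownian filtration carries no sticky Brownian motion. We need to know how sticky an *arbitrary* controlled process can be in a filtration that is already non-Brownian, and we need the exact constant. Theorem 6 provides it. We borrow the use of correlated copies, and a convexity estimate near the origin, from Tsirelson [1997] and Barlow, Émery, Knight, Song and Yor [1998]. The new step is to perturb $B$ only on the zero set of one path $S$ of the flow. This leaves $S$ unchanged, and we show that two copies of a process can leave zero together no faster than $S$ does.

Section 2 fixes the setting. Section 3 introduces $\mathbb B^\theta$ and proves the sharp bound. Section 4 treats general games, and Section 5 computes the value of (2). Two auxiliary results are proved in Section 6.

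## 2. Preliminaries

Fix $T>0$. A *basis* is a probability space with a filtration $(\mathcal F_t)_{t\le T}$ satisfying the usual conditions and a $d$-dimensional $(\mathcal F_t)$-Brownian motion $B$. It has the *representation property* if $\mathcal F_0$ is trivial and every local martingale is a constant plus a stochastic integral against $B$. Unless another measure is named, "a.e." refers to $ds\times d\mathbf P$.

Let $\mathcal O=\{\phi>0\}\subset\mathbf R^n$ be bounded and connected, where $\phi\in C^2$, $\partial\mathcal O=\{\phi=0\}$ and $|\nabla\phi|=1$ on $\partial\mathcal O$. Let $U,V$ be compact metric spaces. The following assumptions are implied by those of Xiao and Tian.

- **(H1)** The functions $b(t,x,u,v)$ and $\sigma(t,x,u,v)$ are continuous, and Lipschitz in $x$ uniformly in the other variables.
- **(H2)** The functions $g(t,x,y,z,u,v)$, $f(t,x,y,u,v)$ and $\Phi(x)$ are continuous. Uniformly in the other variables, they are Lipschitz in $(x,z)$ and of linear growth in $(y,z)$. For some constant $C$, the functions $g-Cy$ and $f-Cy$ are nonincreasing in $y$.

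Controls $u,v$ are progressively measurable processes with values in $U,V$. The state solves
$$
dX_s=b(s,X_s,u_s,v_s)\,ds+\sigma(s,X_s,u_s,v_s)\,dB_s+\nabla\phi(X_s)\,d\eta_s,\qquad X_t=x .
$$
Here $X$ stays in $\overline{\mathcal O}$, and $\eta$ is continuous and increasing, vanishes up to time $t$, and grows only when $X\in\partial\mathcal O$. Under (H1) there is a unique solution on every basis [Marín-Rubio and Real, 2004]. Put $\mathcal L\phi=\langle b,\nabla\phi\rangle+\frac12\mathrm{Tr}(\sigma\sigma^*D^2\phi)$. Then
$$
d\phi(X_s)=\mathcal L\phi\,ds+\langle\sigma^*\nabla\phi,dB_s\rangle+d\eta_s, \tag{4}
$$
so $\eta_T$ has all exponential moments.

The cost is $J(t,x;u,v)=Y_t$, where
$$
-dY_s=g(s,X_s,Y_s,Z_s,u_s,v_s)\,ds+f(s,X_s,Y_s,u_s,v_s)\,d\eta_s-\langle Z_s,dB_s\rangle,\qquad Y_T=\Phi(X_T). \tag{5}
$$
Under (H2) and the representation property, (5) has a unique solution such that
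$$
\mathbf E\Big[\sup_se^{C\eta_s}|Y_s|^2+\int_t^Te^{C\eta_s}|Z_s|^2ds\Big]<\infty\quad\text{for all }C.
$$
This is the theorem of Pardoux and Zhang [1998], whose proof uses the filtration only through martingale representation. The game (2) corresponds to
$$
n=d=1,\quad \phi=\tfrac12(1-x^2),\quad b=-cx,\quad\sigma=u,\quad g=1-v,\quad f=v,\quad\Phi=0 .
$$
Its cost is a conditional expectation and is defined on every basis.

Write $u\equiv u'$ when $u=u'$ a.e. A *strategy* $\beta$ maps controls $u$ to controls $v$ so that, for each stopping time $\tau$, $u\equiv u'$ on $[t,\tau]$ implies $\beta[u]\equiv\beta[u']$ on $[t,\tau]$. Strategies $\alpha$ of the maximizer are defined symmetrically. The lower and upper values are
$$
W^-(t,x)=\operatorname*{ess\,inf}_{\beta}\operatorname*{ess\,sup}_{u}J(t,x;u,\beta[u]),\qquad
W^+(t,x)=\operatorname*{ess\,sup}_{\alpha}\operatorname*{ess\,inf}_{v}J(t,x;\alpha[v],v).
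$$
These are the definitions of Xiao and Tian, with one necessary clarification. Controls that agree a.e. give the same $(X,\eta)$, but they may give different costs, because $d\eta$ can charge a Lebesgue null set. We therefore treat controls as processes and do not pass to equivalence classes.

For given controls, define the predictable process
$$
\lambda_s=\limsup_{j\to\infty}\,j\,(\eta_s-\eta_{s-1/j})\in[0,\infty].
$$

**Lemma 1.** *On every basis, $\lambda<\infty$ a.e. and $\mathbf 1_{\{\lambda<\infty\}}d\eta=\lambda\,ds$. Moreover, $\lambda=0$ on $\{X\in\mathcal O\}$, and $\sigma^*\nabla\phi=0$ a.e. on $\{X\in\partial\mathcal O\}$.*

*Proof.* A continuous increasing function has a finite derivative Lebesgue-a.e., which is the density of its absolutely continuous part. Its derivative is $+\infty$ almost everywhere for its singular part [Saks, 1937, Chapter IV]. Next, $\eta$ is locally constant while $X\in\mathcal O$. Finally, by the occupation formula, the quadratic variation of $\phi(X)$ does not charge $\{\phi(X)=0\}$. ∎

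We shall use two facts about a nonnegative continuous semimartingale $Q$ [Revuz and Yor, 1999, Theorems VI.1.2 and VI.4.2].

- **(F1)** The process $\int\mathbf 1_{\{Q=0\}}dQ$ is nondecreasing.
- **(F2)** Let $K$ be bounded and predictable, and put $\gamma_s=\sup\{r<s:Q_r=0\}$, with $\sup\varnothing=0$. Then $d(K_{\gamma_s}Q_s)=K_{\gamma_s}dQ_s$.

## 3. A sharp bound for the density of reflecting processes

We first describe the bases $\mathbb B^\theta$, and then bound $\lambda$ on them uniformly in the controls.

### 3.1. The bases of sticky flows

Let $B^1$ be the first coordinate of $B$, and fix $\theta\ge0$.

**Definition 2.** Let $E\subset[t_0,t_1)$ be countable. A *$\theta$-system* on $[t_0,t_1]$ indexed by $E$ is a family $(S^r)_{r\in E}$ of nonnegative continuous adapted processes with the following properties, almost surely.

(a) Each $S^r$ vanishes up to time $r$, and on $[r,t_1]$
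$$
dS^r_s=\mathbf 1_{\{S^r_s>0\}}dB^1_s+\theta\mathbf 1_{\{S^r_s=0\}}ds. \tag{6}
$$

(b) If $q<r\le s$ and $S^q_s=0$, then $S^q=S^r$ on $[s,t_1]$.

**Lemma 3.** *Every $\theta$-system satisfies (i)–(iii), and systems can be joined as in (iv).*

(i) *$S^r_s\le B^1_s-\min_{[r,s]}B^1$ for $s\ge r$.*

(ii) *$\mathbf E\int_r^{r+h}\mathbf 1_{\{S^r_s>0\}}ds\le C\sqrt\theta\,h^{5/4}$, where $C$ is an absolute constant.*

(iii) *For $q<r\le s$ we have $S^r_s\le S^q_s$ and*
$$
S^q_s=S^q_r+B^1_{s\wedge\zeta_q}-B^1_r+S^r_s-S^r_{s\wedge\zeta_q},\qquad \zeta_q=\inf\{s\ge r:S^q_r+B^1_s-B^1_r=0\}. \tag{7}
$$

(iv) *Suppose that one basis carries a $\theta$-system on $[t_0,r]$ and a $\theta$-system on $[r,t_1]$ whose index set contains $r$. Extend the members of the first by (7). Then the two families together form a $\theta$-system on $[t_0,t_1]$.*

*Proof.* Since its last zero before $s$, the process $S^r$ has had the same increments as $B^1$. This proves (i).

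For (ii), put $S=S^r_{r+h}$. By Itô's formula the left side equals $\mathbf ES^2$, which is at most $(\mathbf ES)^{1/2}(\mathbf ES^3)^{1/2}$. Now $\mathbf ES\le\theta h$ by (6), and $\mathbf ES^3\le Ch^{3/2}$ by (i).

By (i), $S^r_s\le S^q_r+B^1_s-B^1_r$ for $r\le s\le\zeta_q$. In particular $S^r$ vanishes at $\zeta_q$ if this time is finite. The right side of (7) therefore dominates $S^r$, follows the increments of $B^1$ until its first zero, and equals $S^r$ afterwards. Definition 2 forces $S^q$ to do the same, which proves (iii).

This description also gives (a) in (iv). To check (b), let $q<q'\le s$ and $S^q_s=0$. We may assume $q<r$. If $s<r$, then $S^q$ and $S^{q'}$ agree on $[s,r]$ and have the same extension. If $s\ge r$, then $s\ge\zeta_q$, so $S^q=S^r$ on $[s,t_1]$ and $S^r_s=0$. On that interval we also have $S^{q'}=S^r$. For $q'\ge r$ this follows from (b) for the second system. For $q'<r$ it follows from $S^{q'}_r\le S^q_r$, which gives $\zeta_{q'}\le\zeta_q$. ∎

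Put $\mathbb D_j=\{kT2^{-j}:0\le k<2^j\}$ and $\mathbb D=\bigcup_j\mathbb D_j$. Let $\Omega$ be the Polish space $C([0,T];\mathbf R^d)\times C([0,T];\mathbf R)^{\mathbb D}$.

**Proposition 4.** *Some basis carries a $\theta$-system on $[0,T]$ indexed by $\mathbb D$. The law $\mathbf P^\theta$ of $(B,(S^r)_{r\in\mathbb D})$ is the same for all such systems. The space $(\Omega,\mathbf P^\theta)$, with the usual augmentation of its canonical filtration, is a basis with the representation property.*

We call this basis $\mathbb B^\theta$. For $\theta=0$ each $S^r$ is a nonnegative martingale starting at zero and hence vanishes, so $\mathbb B^0$ is Wiener space. The flow and its representation property are due to Warren [2002]; see also Hajri, Çağlar and Arnaudon [2017]. Section 6 gives a short proof in the form needed here.

### 3.2. The drift of an Itô process on its zero set

The next lemma says that a process cannot leave the origin in directions where its noise is uniformly non-radial. Its first estimate adapts an argument of Tsirelson [1997] and Barlow et al. [1998].

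**Lemma 5.** *Let $\xi$ be an Itô process in $\mathbf R^3$ with integrable initial value, bounded drift and bounded covariance density $a$. Let $G$ be positively homogeneous of degree one and smooth off the origin. Suppose that for some $c_0,\varepsilon_0>0$, with $e=\xi/|\xi|$,*
$$
\mathrm{Tr}\,a-\langle ae,e\rangle\ge c_0\,\mathrm{Tr}\,a\quad\text{a.e. on }\{0<|\xi|<\varepsilon_0,\ \xi\in\operatorname{supp}G\}. \tag{8}
$$
*Then $G(\xi)$ is a semimartingale and $\int\mathbf 1_{\{\xi=0\}}dG(\xi)=0$.*

*Proof.* Apply Itô's formula to the convex function $(|z|^2+\varepsilon^2)^{1/2}$, whose gradient is bounded by one. Take expectations and let $\varepsilon\to0$. Fatou's lemma gives
$$
\mathbf E\int\mathbf 1_{\{\xi\ne0\}}\frac{\mathrm{Tr}\,a-\langle ae,e\rangle}{|\xi|}\,ds<\infty .
$$
By (8) and the boundedness of $a$,
$$
\mathbf E\int\mathbf 1_{\{\xi\ne0,\ \xi\in\operatorname{supp}G\}}\frac{\mathrm{Tr}\,a}{|\xi|}\,ds<\infty. \tag{9}
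$$
Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $G_\varepsilon(z)=G(z)\chi(|z|/\varepsilon)$. Uniformly in $\varepsilon$,
$$
|\nabla G_\varepsilon|\le C,\qquad |D^2G_\varepsilon(z)|\le C|z|^{-1}\mathbf 1_{\operatorname{supp}G}(z),
$$
and both derivatives vanish at the origin. By (9) and dominated convergence, Itô's formula for $G_\varepsilon(\xi)$ passes to the limit:
$$
dG(\xi)=\mathbf 1_{\{\xi\ne0\}}\Big(\langle\nabla G(\xi),d\xi\rangle+\tfrac12\mathrm{Tr}\big(aD^2G(\xi)\big)\,ds\Big).\qquad∎
$$

**Theorem 6.** *On $\mathbb B^\theta$, let $R\ge0$ satisfy $dR_s=\mu_s\,ds+\langle\nu_s,dB_s\rangle$, where $\mu,\nu$ are bounded and progressively measurable. Suppose that $|\nu|\le\kappa$ a.e. on $\{R<\varepsilon_0\}$, for constants $\kappa\ge0$ and $\varepsilon_0>0$. Then*
$$
\mu\le\kappa\theta\quad\text{a.e. on }\{R=0\}.
$$
*Equality holds for $R=\kappa S^0$.*

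*Proof.* It suffices to treat $\kappa>0$, and after dividing $R$ by $\kappa$ we may assume $\kappa=1$. Changing $\mu,\nu$ on a null set, we take them predictable for the unaugmented canonical filtration. Fix $r\in\mathbb D$ and write $S=S^r$.

**First Step: a second copy of the basis.** Adjoin an independent $d$-dimensional Brownian motion $\widetilde B$, and work in the joint filtration. For $0<\rho<1$, define a Brownian motion $B'$ by
$$
dB'=(1-I)\,dB+I\big(\rho\,dB+\sqrt{1-\rho^2}\,d\widetilde B\big),\qquad I_s=\mathbf 1_{\{s\ge r,\ S_s=0\}} .
$$
For $q\ge r$, Lemma 3(iii) gives $I=0$ on $\{S^q>0\}$. Hence $(S^q)_{q\ge r}$ is also a $\theta$-system on $[r,T]$ for $B'$. Since $B'=B$ on $[0,r]$, the family $(S^q)_{q<r}$ is a $\theta$-system on $[0,r]$ for $B'$.

Join these two systems by Lemma 3(iv), using $B'$ in (7). Together with $B'$, the result is an adapted $\Omega$-valued random element $\omega^\rho$. Its law is $\mathbf P^\theta$ by Proposition 4.

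As $\rho\to1$, we have $B'\to B$ uniformly, in probability. The times $\zeta_q\wedge T$ in (7) also converge in probability, because $B^1$ crosses a level immediately after first reaching it. Thus $\omega^\rho$ converges in probability to the original element $\omega$. As all these elements have the same law, Lusin's theorem gives $F(\omega^\rho)\to F(\omega)$ in probability for every real Borel function $F$ on $\Omega$.

Let $R',\mu',\nu'$ be $R,\mu,\nu$ evaluated at $\omega^\rho$. By equality in law and approximation by elementary integrands,
$$
R'\ge0,\qquad dR'=\mu'ds+\langle\nu',dB'\rangle,\qquad |\nu'|\le1\ \text{ a.e. on }\{R'<\varepsilon_0\}.
$$
Uniform integrability now yields, as $\rho\to1$,
$$
\mathbf E|R_T-R'_T|+\mathbf E\int_0^T\Big(|\mu-\mu'|+\big|\mathbf 1_{\{R=0\}}-\mathbf 1_{\{R'=0\}}\big|\Big)ds\longrightarrow0. \tag{10}
$$

**Second Step: the common zeros.** Fix $\rho$. On $[r,T]$ put $\xi=(R,R',S)$ and $\Gamma=\{\xi=0\}$. For $\delta>0$, choose $G$ positively homogeneous of degree one and smooth off the origin, such that
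$$
(z_1\wedge z_2-z_3)^+\le G(z)+\delta|z|,\qquad \operatorname{supp}G\subset\{z_1\wedge z_2-z_3\ge\delta|z|/4\}.
$$
Such a function is obtained by smoothing $(z_1\wedge z_2-z_3-\delta/2)^+$ on the unit sphere.

We verify (8). On the set in (8), we have $|\nu|,|\nu'|\le1$, $e_3\ge0$ and $e_1\wedge e_2\ge e_3+\delta/4$. Also,
$$
\mathrm{Tr}\,a-\langle ae,e\rangle\ge\langle a\ell,\ell\rangle\quad\text{whenever }\ell\perp e,\ |\ell|\le1 .
$$

If $S>0$, then $dB'=dB$ and $\mathrm{Tr}\,a\le3$. Taking $\ell=(-e_3,0,e_1)$ gives
$$
\langle a\ell,\ell\rangle\ge(e_1-e_3\nu^1)^2\ge(e_1-e_3)^2\ge\delta^2/16 .
$$

If $S=0$, then $e_3=0$ and $\mathrm{Tr}\,a=|\nu|^2+|\nu'|^2$. Taking $\ell=(e_2,-e_1,0)$ gives
$$
\langle a\ell,\ell\rangle=e_2^2|\nu|^2+e_1^2|\nu'|^2-2\rho e_1e_2\langle\nu,\nu'\rangle\ge(1-\rho)\frac{\delta^2}{16}\,\mathrm{Tr}\,a .
$$
Lemma 5 therefore gives $\mathbf 1_\Gamma\,dG(\xi)=0$.

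**Third Step: the copies must separate.** Let $A$ be the finite variation part of $|R-R'|$. Tanaka's formula gives
$$
dA\ge-|\mu-\mu'|\,ds. \tag{11}
$$
By the choice of $G$, the semimartingale
$$
Q=|R-R'|-R-R'+2S+2G(\xi)+2\delta(R+R'+S)
$$
is nonnegative, and it vanishes on $\Gamma$. By (F1), $\int\mathbf 1_\Gamma\,dQ$ is nondecreasing. Taking finite variation parts and using the Second Step, we get
$$
\mathbf 1_\Gamma\,dA\ge\mathbf 1_\Gamma\big(\mu+\mu'-2\theta-2\delta(\mu+\mu'+\theta)\big)\,ds .
$$
Let $\delta\to0$ along a sequence. Use the resulting bound on $\Gamma\cap\{\mu>\theta\}$, and (11) elsewhere. This gives
$$
dA\ge2(\mu-\theta)^+\mathbf 1_\Gamma\,ds-|\mu-\mu'|\,ds,
$$
and hence
$$
2\,\mathbf E\int_r^T(\mu-\theta)^+\mathbf 1_{\{R=R'=S=0\}}ds\le\mathbf E|R_T-R'_T|+\mathbf E\int_r^T|\mu-\mu'|\,ds .
$$
Let $\rho\to1$. By (10), $\mu\le\theta$ a.e. on $\{s\ge r,\ R_s=0,\ S^r_s=0\}$.

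**Fourth Step: covering the time interval.** Sum Lemma 3(ii) over $r\in\mathbb D_j$, with $h=T2^{-j}$. The complement of $\bigcup_{r\in\mathbb D}\{s\ge r,\ S^r_s=0\}$ then has measure at most $C\sqrt\theta\,Th^{1/4}$ for every $j$, so it is null. The Third Step, applied for each $r\in\mathbb D$, completes the proof. ∎

For coefficients satisfying (H1), define the largest normal volatility
$$
\kappa=\max\big\{|\sigma^*(t,x,u,v)\nabla\phi(x)|:\ (t,x,u,v)\in[0,T]\times\partial\mathcal O\times U\times V\big\}.
$$

**Corollary 7.** *Assume (H1). On $\mathbb B^\theta$, for all initial data and all controls,*
$$
\lambda\le(\kappa\theta-\mathcal L\phi)^+\,\mathbf 1_{\{X\in\partial\mathcal O,\ \sigma^*\nabla\phi=0\}}\quad\text{a.e.}
$$

*Proof.* Put $Q=\phi(X)$, extended as a constant before time $t$, with zero coefficients there. For an integer $k$, let $K=\mathbf 1_{\{\lambda\le k\}}$ and $R=K_\gamma Q$, as in (F2). We have $\gamma_s=s$ at all but countably many zeros of $Q$. Thus $K_\gamma\,d\eta=K\,d\eta=K\lambda\,ds$ by Lemma 1, and (4) gives
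$$
dR=(K_\gamma\mathcal L\phi+K\lambda)\,ds+K_\gamma\langle\sigma^*\nabla\phi,dB\rangle .
$$
Both coefficients are bounded.

Let $\kappa'>\kappa$. By compactness there is $\varepsilon_0>0$ such that $|\sigma^*\nabla\phi|\le\kappa'$ wherever $0\le\phi<\varepsilon_0$. On $\{R<\varepsilon_0\}$, either $K_\gamma=0$ or $Q<\varepsilon_0$. Theorem 6 therefore gives
$$
\mathcal L\phi+\lambda\le\kappa'\theta\quad\text{a.e. on }\{Q=0,\ \lambda\le k\}.
$$
Let $k\to\infty$ and $\kappa'\downarrow\kappa$, and apply Lemma 1. ∎

**Remark 8.** Let $\theta'>\theta$. By the representation property and Theorem 6, no Brownian motion of $\mathbb B^\theta$ drives an adapted solution of (6) with parameter $\theta'$. Indeed, the zero set of such a solution has positive measure by Lemma 3(ii). The filtrations of the bases $\mathbb B^\theta$ are therefore pairwise non-isomorphic. The case $\theta=0$ recovers the result of Warren [1999] quoted in the Introduction.

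## 4. Games with state constraints and separation of boundary controls

We now give a condition under which the boundary generator can be optimized on its own, as in (1), and show that its constant is optimal. Put $f^-=\sup_u\inf_vf$ and $f^+=\inf_v\sup_uf$. Both functions satisfy (H2).

- **(H3)$_\theta$** At every $(t,x,u,v)$ with $x\in\partial\mathcal O$ and $\sigma^*\nabla\phi=0$, we have $\mathcal L\phi\ge\kappa\theta$.

**Theorem 9.** *Assume (H1), (H2) and (H3)$_\theta$. On $\mathbb B^\theta$, replacing $f$ by $f^-$ does not change $W^-$, and replacing $f$ by $f^+$ does not change $W^+$.*

*Proof.* We treat $W^-$; the other case is symmetric. Let $\bar Y,\bar J,\bar W^-$ refer to the game with generator $f^-$. They are unaffected by changes of the controls on null sets. By Corollary 7 and Lemma 1, for every pair of controls the predictable set $N=\{\lambda=\infty\}$ is null and carries $d\eta$.

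By compactness and continuity, there are Borel functions $v^*(s,x,y,u)$ minimizing $f$ and $u^*(s,x,y)$ maximizing $\inf_vf$. Fix a strategy $\beta$ and a control $u$. Let $X,\eta,N,\bar Y$ correspond to $(u,\beta[u])$.

**First Step: $W^-\le\bar W^-$.** Define $\tilde\beta[u]_s=v^*(s,X_s,\bar Y_s,u_s)$ on $N$, and $\tilde\beta[u]=\beta[u]$ elsewhere. Then $\tilde\beta[u]\equiv\beta[u]$, so $\tilde\beta$ is a strategy and produces the same state. Moreover,
$$
f(s,X_s,\bar Y_s,u_s,\tilde\beta[u]_s)\le f^-(s,X_s,\bar Y_s)\qquad d\eta\text{-a.e.}
$$
Let $(Y,Z)$ solve (5) for $(u,\tilde\beta[u])$, and apply Itô's formula to $e^{C(s+\eta_s)}((Y_s-\bar Y_s)^+)^2$. For large $C$, the last inequality and (H2) show that this process is a nonnegative submartingale. Its terminal value is zero, so $Y\le\bar Y$. Thus $J(t,x;u,\tilde\beta[u])\le\bar J(t,x;u,\beta[u])$ for every $u$.

**Second Step: $W^-\ge\bar W^-$.** Define $\tilde u_s=u^*(s,X_s,\bar Y_s)$ on $N$, and $\tilde u=u$ elsewhere. Then $\tilde u\equiv u$ and $\beta[\tilde u]\equiv\beta[u]$, so the state is again unchanged. Now
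$$
f(s,X_s,\bar Y_s,\tilde u_s,\beta[\tilde u]_s)\ge f^-(s,X_s,\bar Y_s)\qquad d\eta\text{-a.e.}
$$
The same comparison, applied to $(\bar Y-Y)^+$, gives $J(t,x;\tilde u,\beta[\tilde u])\ge\bar J(t,x;u,\beta[u])$. ∎

We return to the game (2), where $\lambda$ depends only on $u$. By Lemma 1, on every basis,
$$
J(t,x;u,v)\ge\mathbf E\Big[\int_t^T(\lambda_s\wedge1)\,ds\,\Big|\,\mathcal F_t\Big],
$$
with equality for $v=\mathbf 1_{\{\lambda\le1\}}$. The map $u\mapsto\mathbf 1_{\{\lambda\le1\}}$ is a strategy, and so is every constant map $\alpha$. Consequently
$$
W^-(t,x)=\operatorname*{ess\,sup}_u\mathbf E\Big[\int_t^T(\lambda_s\wedge1)\,ds\,\Big|\,\mathcal F_t\Big]\le W^+(t,x). \tag{12}
$$
For this game $\kappa=1$, and (H3)$_\theta$ reads $c\ge\theta$.

**Proposition 10.** *Consider the game (2) on $\mathbb B^\theta$, with $\theta\ge0$. If $c\ge\theta$, then $W^-=W^+=0$. If $c<\theta$, then $W^+(0,-1)\ge W^-(0,-1)>0$.*

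*Proof.* Here $f^\pm=0$, and with this generator both values vanish. The first claim thus follows from Theorem 9.

Let $c<\theta$, and choose $k\in(0,1)$ with $k\theta>c$. Let $h$ solve
$$
\tfrac12h''=c(1-h),\qquad h(0)=0,\qquad h'(0)=k .
$$
Choose $\delta\in(0,1)$ with $0<h'\le1$ on $[0,\delta]$. Write $S=S^0$, and let $\zeta$ be the first time $S$ reaches $\delta$, truncated at $T$. On $[0,\zeta]$ put $X=h(S)-1$ and $u=h'(S)\mathbf 1_{\{S>0\}}$, and set $u=0$ afterwards. On $[0,\zeta]$, Itô's formula gives
$$
dX=-cX\,ds+u\,dB+(k\theta-c)\mathbf 1_{\{S=0\}}ds .
$$
So $X$ is the state process for $u$ on this interval, and $\lambda=(k\theta-c)\mathbf 1_{\{S=0\}}$ a.e. there.

The expected time that $S$ spends at zero before $\zeta$ is positive. Otherwise $S=B$ on $[0,\zeta]$, which contradicts $S\ge0$. Now use (12). ∎

## 5. Values and boundary conditions of Isaacs equations

In this section $c=0$. We compute the value of (2) in terms of the following functions, which are constructed in Section 6. Put $w_0=0$.

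**Lemma 11.** *For each $\theta>0$ there are a function $w_\theta$, continuous on $[0,\infty)\times[-1,1]$ and smooth on $(0,\infty)\times[-1,1]$, and a function $p_\theta:(0,\infty)\to(0,1)$, such that $w_\theta(0,\cdot)=0$ and*
$$
\partial_rw_\theta=\tfrac12\partial_{xx}w_\theta\in[0,\theta],\qquad \partial_rw_\theta(r,\pm1)=\theta p_\theta(r),\qquad\partial_nw_\theta(r,\pm1)=p_\theta(r)-1. \tag{13}
$$
*Moreover, $p_\theta(0+)=1$ and $w_\theta(r,\pm1)\ge\theta r/(1+2\theta)$. For $0\le\theta\le\theta'$ we have $0\le w_{\theta'}-w_\theta\le(\theta'-\theta)r$.*

**Theorem 12.** *Consider the game (2) with $c=0$, and put $W_\theta(t,x)=w_\theta(T-t,x)$.*

(i) *For every $\theta\in[0,1]$, on $\mathbb B^\theta$ we have $W^-=W^+=W_\theta$ on $[0,T]\times[-1,1]$.*

(ii) *On every basis, $0\le W^-(t,x)\le W_1(t,x)$ almost surely. Every number in $[0,W_1(t,x)]$ is the value at $(t,x)$ on some $\mathbb B^\theta$.*

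(iii) *The functions $W_\theta$, $\theta\in[0,1]$, are pairwise distinct. All of them solve the interior equation of (3) classically. Only $W_0$ satisfies its boundary condition in the viscosity sense.*

*Proof.* **First Step: an identity on an arbitrary basis.** Fix $\theta\in(0,1]$ and a control $u$. Write $p=p_\theta(T-s)$, and evaluate $\partial_rw_\theta$ at $(T-s,X_s)$. Apply Itô's formula to $w_\theta(T-s,X_s)$ on $[t,T-\varepsilon]$, and let $\varepsilon\to0$. By (13) and monotone convergence,
$$
W_\theta(t,x)=\mathbf E\Big[\int_t^T(1-u^2)\,\partial_rw_\theta\,ds+\int_t^T(1-p)\,d\eta\,\Big|\,\mathcal F_t\Big].
$$
Lemma 1 gives $u=0$ a.e. on $\{|X|=1\}$, so
$$
\begin{aligned}
W_\theta(t,x)=\mathbf E\Big[&\int_t^T\mathbf 1_{\{|X|=1\}}\big(p\theta+(1-p)\lambda\big)\,ds\\
&+\int_t^T\mathbf 1_{\{|X|<1\}}(1-u^2)\,\partial_rw_\theta\,ds+\int_t^T(1-p)\mathbf 1_{\{\lambda=\infty\}}d\eta\,\Big|\,\mathcal F_t\Big].
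\end{aligned}\tag{14}
$$
The last two integrals are nonnegative, and $\lambda=0$ on $\{|X|<1\}$. Hence
$$
\mathbf E\Big[\int_t^T(\lambda_s\wedge\theta)\,ds\,\Big|\,\mathcal F_t\Big]\le W_\theta(t,x). \tag{15}
$$
This also holds trivially for $\theta=0$. Taking $\theta=1$ and using (12) proves the bounds in (ii).

**Second Step: $W^+\le W_\theta$ on $\mathbb B^\theta$.** Given a strategy $\alpha$, let $u$ be its response to the constant control $1$, and let $\lambda$ correspond to $u$. The control $v=\mathbf 1_{\{\lambda<\infty\}}$ equals $1$ a.e. Thus $\alpha[v]\equiv u$, and
$$
J(t,x;\alpha[v],v)=\mathbf E\Big[\int_t^T\lambda_s\,ds\,\Big|\,\mathcal F_t\Big].
$$
Corollary 7 gives $\lambda\le\theta$ a.e. By (15), this cost is at most $W_\theta(t,x)$.

**Third Step: $W^-\ge W_\theta$ on $\mathbb B^\theta$.** We may assume $\theta>0$. Fix $j\ge1$. Use $u=1$ until the first time $\zeta_1\ge t$ at which $|X|=1$.

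Suppose that $\zeta_k<T$ has been defined, with $X_{\zeta_k}=x_k\in\{-1,1\}$. Let $r_k$ be the first point of $\mathbb D_{j+k}\cup\{T\}$ that is at least $\zeta_k$. It is a stopping time with finitely many values. Wait, using $u=0$, until $r_k$. If $r_k<T$, then use
$$
u=-x_k\mathbf 1_{\{S^{r_k}>0\}}
$$
until the first time $\zeta_{k+1}$ at which $S^{r_k}=2$. On $[r_k,\zeta_{k+1}\wedge T]$, equation (6) gives
$$
X=x_k(1-S^{r_k}),\qquad d\eta=\theta\mathbf 1_{\{|X|=1\}}ds .
$$
By Lemma 3(i), $B$ oscillates by at least $2$ on each completed interval $[r_k,\zeta_{k+1}]$. Hence only finitely many stages occur, and $u$ is defined on all of $[t,T]$.

For this control, $|u|=1$ on $\{|X|<1\}$ and $\eta$ is absolutely continuous. So the last two integrals in (14) vanish. Outside the waiting periods, $\lambda=\theta$ a.e. on $\{|X|=1\}$. During them $\lambda=0$ a.e., and their total length is at most $T2^{-j}$. Since $\theta\le1$, (14) and (12) give
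$$
W_\theta(t,x)\le\mathbf E\Big[\int_t^T(\lambda_s\wedge1)\,ds\,\Big|\,\mathcal F_t\Big]+T2^{-j}\le W^-(t,x)+T2^{-j}.
$$
Let $j\to\infty$. Together with (12) and the Second Step, this proves (i). Continuity in $\theta$, from Lemma 11, then completes (ii).

**Fourth Step: the boundary condition.** By Lemma 11, $W_\theta(t,1)/(T-t)\to\theta$ as $t\to T$, so the functions are distinct. They solve the interior equation because $\partial_{xx}w_\theta\ge0$. The function $W_0=0$ solves all of (3).

Let $\theta>0$ and $t<T$, and write $p=p_\theta(T-t)$. Near $(t,1)$, the smooth function
$$
\varphi=W_\theta+\tfrac12(1-p)(1-x)-M(1-x)^2
$$
touches $W_\theta$ from above at $(t,1)$. A cutoff turns it into a global test function. For large $M$ we have $\partial_{xx}\varphi(t,1)<0$, and then at this point
$$
\partial_t\varphi+\tfrac12(\partial_{xx}\varphi)^+=-\theta p<0,\qquad\partial_n\varphi=-\tfrac12(1-p)<0 .
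$$
The viscosity subsolution condition requires one of these two numbers to be nonnegative, so it fails. ∎

**Remark 13.** The dependence on $\theta$ does not arise merely from allowing the minimizer to act on null sets. For fixed $u$, the predictable control $\mathbf 1_{\{\lambda\le1\}}$ can be approximated by $[0,1]$-valued elementary processes in $L^1$ of the finite measure $(ds+d\eta)\,d\mathbf P$. Hence on $\mathbb B^\theta$, for $\theta\in[0,1]$,
$$
W_\theta(0,x)=\sup_u\ \inf_{v\text{ elementary}}J(0,x;u,v).
$$

## 6. Appendix: Complementary results

*Proof of Proposition 4.* We use two published results.

- For $\theta>0$, equation (6) started at zero has a weak solution, and the joint law of the solution and its driving Brownian motion is unique [Warren, 1997; Engelbert and Peskir, 2014]. For $\theta=0$ this is trivial.
- If $\mathbf P$ is the only probability equivalent to $\mathbf P$ on $\mathcal F_T$ under which $B$ is a local martingale, then the basis has the representation property [Jacod and Yor, 1977].

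First let $d=1$. Consider a $\theta$-system indexed by $\mathbb D_j$, and put $h=T2^{-j}$. For $r\in\mathbb D_j$, apply joint uniqueness under $\mathbf P(\,\cdot\mid A)$, for each $A\in\mathcal F_r$ of positive probability. This shows that the piece $(B-B_r,S^r)|_{[r,r+h]}$ is independent of $\mathcal F_r$ and has a prescribed law. By (7), these independent pieces determine the whole system. Its law is therefore unique.

Conversely, take independent pieces with this law and join them successively by Lemma 3(iv). This produces a system indexed by $\mathbb D_j$. By uniqueness, these laws are consistent as $j$ varies, so Kolmogorov's theorem gives a unique law $\mathbf P^\theta$ on $\Omega$. Under it, $B$ is a Brownian motion for the filtration generated by $B$ and any finite subfamily. It is therefore one for the canonical filtration and its usual augmentation. Each requirement of Definition 2 involves finitely many coordinates, so it holds under $\mathbf P^\theta$.

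Suppose that $\mathbf Q\sim\mathbf P^\theta$ makes $B$ a local martingale. By Lévy's theorem $B$ is a $\mathbf Q$-Brownian motion, and the coordinates still form a $\theta$-system. Thus $\mathbf Q=\mathbf P^\theta$, and the representation property follows.

For $d>1$, existence follows by adding independent Brownian coordinates. In any $\theta$-system, the case $d=1$ shows that each bounded functional of $(B^1,(S^r))$ is a constant plus an integral against $B^1$. Each bounded functional of $(B^2,\dots,B^d)$ is a constant plus integrals against those coordinates. The two kinds of integrals are orthogonal, so the two families are independent. This proves uniqueness in law, and the representation property follows as before. ∎

*Proof of Lemma 11.* Let $m=dx+\frac1{2\theta}(\delta_{-1}+\delta_1)$ on $[-1,1]$. The form $\frac12\int h'k'\,dx$, with domain $H^1(-1,1)$, is a Dirichlet form on $L^2(m)$. Integration by parts shows that its generator $\mathsf A_\theta$ has domain $H^2(-1,1)$, and
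$$
\mathsf A_\theta h=\tfrac12h''\ \text{ in }(-1,1),\qquad\mathsf A_\theta h=\theta\,\partial_nh\ \text{ at }\pm1 .
$$
Let $P^\theta_r$ be its semigroup, which preserves positivity, constants and evenness. Let $\mathbf 1_\partial$ be the indicator of $\{-1,1\}$, and put $\psi(x)=x^2$. Since $\mathsf A_\theta\psi=1-(1+2\theta)\mathbf 1_\partial$, we may define
$$
w_\theta(r,\cdot)=\theta\int_0^rP^\theta_s\mathbf 1_\partial\,ds=\frac{\theta}{1+2\theta}\big(r+\psi-P^\theta_r\psi\big),\qquad p_\theta(r)=P^\theta_r\mathbf 1_\partial(\pm1).
$$

By the spectral theorem, $P^\theta_r\psi\to\psi$ in $H^1$, and hence uniformly, as $r\to0$. For $r>0$, the map $r\mapsto P^\theta_r\psi$ is smooth with values in the domain of every power of $\mathsf A_\theta$, and so in every Sobolev space. This gives the stated regularity. The identities
$$
\partial_rw_\theta=\theta P_r^\theta\mathbf 1_\partial=\mathsf A_\theta w_\theta+\theta\mathbf 1_\partial
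$$
give (13). The inequality $P^\theta_r\psi\le1$ gives the lower bound at $\pm1$.

Next, $p_\theta(r)=\theta\|P^\theta_{r/2}\mathbf 1_\partial\|^2_{L^2(m)}$ and $\theta\|\mathbf 1_\partial\|^2_{L^2(m)}=1$. The operator $P^\theta_{r/2}$ is injective and strictly decreases the norm of every nonconstant function. Hence $0<p_\theta<1$, and $p_\theta(0+)=1$ by strong continuity.

Finally, for $0<\theta\le\theta'$, (13) shows that $\Delta=w_{\theta'}-w_\theta$ solves
$$
\partial_r\Delta=\mathsf A_{\theta'}\Delta+(\theta'-\theta)p_\theta\mathbf 1_\partial,\qquad \Delta(0)=0 .
$$
Duhamel's formula gives $0\le\Delta\le(\theta'-\theta)r$. For $\theta=0$ the same bounds follow directly from (13). ∎
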